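\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{thmi}{Theorem}
\renewcommand{\thethmi}{\Alph{thmi}}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Si}{\Sigma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\CP}{\mathbb{C}\mathrm{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{\varepsilon}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\even}{\mathrm{even}}

\title[Curvatures of sets of singular matrices]{Curvatures of sets of singular matrices and the square root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Si^\mu$ be the manifold of real, rectangular or symmetric, matrices with $n$ rows, Frobenius norm one and rank $n-\mu$. Its volume is the first of a sequence of intrinsic invariants $\kappa_0,\kappa_1,\ldots$, the normalized coefficients of Weyl's tube formula. We compute all of them as sums of products of two Pfaffians, and we deduce the average Euler characteristic of the Gaussian linear sections of the closure of $\Si^\mu$, in every dimension. For $n\times(n+1)$ matrices they are, up to sign, the algebraic degrees of semidefinite programming.

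Lerario observed that for fixed $\mu$ the volume $\kappa_0$ grows like the square root of the degree. We show that the other coefficients behave like the square roots of the \emph{polar} degrees $\delta_j$:
$$\frac{\log|\kappa_j|}{\log\delta_j}=\frac12+O\Big(\frac1{\log n}\Big),$$
uniformly over all even $j$ with $\delta_j\neq0$. This holds for square matrices of every corank $1\le\mu\le n-1$, and for symmetric matrices of corank $1\le\mu\le n-n^{3/4}$. It fails for the last coefficient of the set of symmetric matrices of rank one and odd size.
\end{abstract}

\maketitle

\section{Introduction}

The volume of the set of real matrices of norm one and given corank was computed in \cite{EKS} for corank one and in \cite{Beltran, Lerario} for higher corank. In \cite{Lerario} it is obtained as the leading coefficient of Weyl's tube formula, and for fixed corank it turns out to have the order of the square root of the degree of the corresponding complex variety. Here we ask about the remaining coefficients of the tube formula. What are they, and is there a complex invariant of which they are the square root? The volume counts the points of a random linear section of dimension zero. The other coefficients govern the topology of the sections of positive dimension.

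Throughout, $V$ is either the space of real $n\times(n+h)$ matrices, with $h\geq 0$, or the space of real symmetric $n\times n$ matrices. It carries the Frobenius norm, and $N=\dim V$. For $1\le\mu\le n-1$ we put $r=n-\mu$ and
$$Z^\mu=\{Q\in V\,|\,\operatorname{rank}Q=r\},\qquad \Si^\mu=Z^\mu\cap S^{N-1}.$$
We write $c$ for the codimension of $Z^\mu$, and $L$ for the number of its nonzero principal curvatures in a generic normal direction:
$$c=\mu(\mu+h),\ \ L=2r\mu\quad\text{(rectangular)};\qquad c=\tfrac{\mu(\mu+1)}2,\ \ L=r\mu\quad\text{(symmetric)}.$$
Given matrices $A_0,\ldots,A_d$ we set $A(\xi)=\xi_0A_0+\cdots+\xi_dA_d$.

\subsection{The complex case}
Take $d=c+j$ and generic complex matrices $A_i$, square or symmetric. The set $\{[\xi]\in\CP^d\,|\,\operatorname{rank}A(\xi)=r\}$ is a manifold of dimension $j$. The number of critical points of $\xi_1/\xi_0$ on it is the $j$-th \emph{polar degree} $\delta_j$. It is positive exactly for $0\le j\le L$, and $\delta_0$ is the degree \cite{HarrisTu}:
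\begin{equation}\label{degree}
\delta_0=\prod_{a,b}\Big(1+\frac{r}{a+b-1}\Big),
\end{equation}
where $1\le a,b\le\mu$ for square matrices and $1\le a\le b\le\mu$ for symmetric ones. In the symmetric case $\delta_j$ is the \emph{algebraic degree of semidefinite programming} $\delta(c+j,n,r)$ of \cite{NRS}, for which a formula was found in \cite{BR}.

\subsection{The real case}
Let $S_Y$ be the second fundamental form of $\Si^\mu$ in the normal direction $Y$, and let $e_j(S_Y)$ be the $j$-th elementary symmetric function of its eigenvalues. For $0\le j\le\dim\Si^\mu$ we define
$$\kappa_j=\kappa_j^\mu=\frac{1}{|S^{c+j-1}|\,|S^{N-c-j-1}|}\int_{\Si^\mu}\int_{\|Y\|=1}e_j(S_Y)\,dY\,dQ .$$
These are Weyl's coefficients, or Lipschitz--Killing curvatures, in their usual spherical normalization. In particular $\kappa_0=|\Si^\mu|/|S^{N-c-1}|$. The integrals converge absolutely, although $\Si^\mu$ is in general not compact.

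For a weight $w$ on $\RR$ and a subset $I=\{i_1<\cdots<i_p\}$ of $[n]=\{0,\ldots,n-1\}$, put
$$\|I\|=\sum_{i\in I}i-\binom p2,\qquad \Psi_I(w)=\int_{x_1<\cdots<x_p}\det\big(x_a^{i_b}\big)\prod_a w(x_a)\,dx .$$
By de Bruijn's formula \cite{deBruijn}, $\Psi_I$ is the Pfaffian of the skew-symmetric matrix with entries $\Psi_{\{i,i'\}}$ for $i<i'$ in $I$, bordered by the $\Psi_{\{i\}}$ if $p$ is odd.

\begin{thmi}[Rectangular matrices]\label{A}
We have $\kappa_j=0$ unless $j=2k\le L$. In that case, with $w(x)=x^{(h-1)/2}e^{-x/2}$ on $(0,\infty)$,
$$(-1)^k\kappa_{2k}=\frac1{\Psi_{[n]}(w)}\sum_{|I|=\mu,\ \|I\|=k}\Psi_I(w)\,\Psi_{[n]\setminus I}(w)>0 .$$
For $n\times(n+1)$ matrices this number is the integer $\delta\big(\binom{\mu+1}2+k,\,n,\,r\big)$.
\end{thmi}

\begin{thmi}[Symmetric matrices]\label{B}
With $w(x)=e^{-x^2/2}$ on $\RR$,
$$\kappa_j=\frac1{\Psi_{[n]}(w)}\sum_{|I|=\mu,\ \|I\|=j}\Psi_I(w)\,\Psi_{[n]\setminus I}(\sgn^\mu\!\cdot w).$$
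We have $\kappa_j=0$ unless $j=2k\le L$, and then $(-1)^k\kappa_{2k}>0$.
\end{thmi}

The case $j=0$ is the known computation of the volume.\footnote{We derive all constants anew. For symmetric matrices with $n=3$ and $\mu=2$ we get $\kappa_0=2$, the average number of real points of the intersection of two conics, while the formula in the example on determinantal surfaces in \cite{Lerario} gives $1$.} In rank one, the curvatures of Veronese and Segre--Veronese manifolds are studied in \cite{CLR, BE}. The closest earlier work is that of Amelunxen and B\"urgisser \cite{AB}, who expressed the curvature measures of the convex cone of positive semidefinite matrices by integrals of the same kind as those in Section \ref{sec:tubes}. On that cone all principal curvatures have the same sign. For indefinite symmetric matrices they do not, and we remove the resulting cancellations by an exact identity (Lemma \ref{checker}).

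Now let $A_0,\ldots,A_d$ be independent standard Gaussian elements of $V$, with $d<N$, and consider
\begin{align*}
X^\mu&=\{[\xi]\in\RP^d\,|\,\operatorname{rank}A(\xi)\le n-\mu\},\\
\widetilde X^\mu&=\{([\xi],E)\in\RP^d\times \mathrm{Gr}(\mu,\RR^n)\,|\,E\subset\ker A(\xi)^T\}.
\end{align*}
The first is a random linear section of the closure of $\Si^\mu$, and the second is its usual resolution. In the symmetric case, for even $\nu$, let $\kappa_j^{\nu,-}$ be the part of the integral $\kappa^\nu_j$ where $\det Y<0$. It is given by the formula of Theorem \ref{B} with $\frac12(\Psi_I(w)-\Psi_I(\sgn\cdot w))$ in place of $\Psi_I(w)$. We write $\binom ab_{-1}$ for the Gaussian binomial coefficient at $q=-1$.

\begin{thmi}[Euler characteristic of random sections]\label{C}
If $d-c$ is odd then $\EE\chi(\widetilde X^\mu)=0$. If $d-c$ is even then
$$\EE\chi(\widetilde X^\mu)=\sum_{j\le d-c}\kappa^\mu_j,$$
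except for symmetric matrices with $\mu$ odd, where $2\sum_{j\le d-c-\mu-1}\kappa_j^{\mu+1,-}$ must be subtracted. In all cases
$$\EE\chi(X^\mu)=\sum_{\nu=\mu}^{n-1}(-1)^{\binom{\nu-\mu}2}\binom{\nu-1}{\mu-1}_{-1}\EE\chi(\widetilde X^\nu).$$
\end{thmi}

By the kinematic formula \cite{BK}, these averages determine the intrinsic volumes of the closure of $\Si^\mu$, including the contributions of its singular points. The analogous result for random complete intersections is due to B\"urgisser \cite{Bu}.

\begin{example}[Random determinantal surfaces]
For square matrices and $\mu=1$ one finds
$$\kappa_{2k}=\Big(-\frac12\Big)^k\binom{n-1}k\binom{2k}k\cdot\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)} .$$
So the surface $\{\det A(\xi)=0\}\subset\RP^3$ has $\EE\chi=(2-n)\kappa_0\sim-\sqrt{\pi/2}\,n^{3/2}$. For $n\times(n+1)$ matrices and $\mu=1$ we have $\kappa_0=n$ and $\kappa_2=-n(n-1)$. Hence the surface in $\RP^4$ on which $A(\xi)$ drops rank has $\EE\chi=n(2-n)$.
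\end{example}

\begin{example}[Random symmetroids]
For symmetric matrices the surface $\{\det A(\xi)=0\}\subset\RP^3$ has nodes, and their average number is $\kappa_0^{2}$ (superscripts denote the corank). A Gaussian symmetric $2\times2$ matrix has negative determinant with probability $1/\sqrt2$. Therefore
$$\EE\chi=\kappa_0^1+\kappa_2^1+(1-\sqrt2)\,\kappa_0^2 .$$
For $n=3$ the three coefficients are $2\sqrt2-1$, $2-2\sqrt2$ and $2$, which gives $\EE\chi=3-2\sqrt2$.
\end{example}

\subsection{Asymptotics and the square root law}
Our main result compares the real and the complex invariants. The corank and the index $j$ may both grow with $n$, and all implied constants are absolute.

\begin{thmi}[Square root law for the curvatures]\label{D}
Consider square or symmetric $n\times n$ matrices, and let $j$ be even with $0\le j\le L$.
\begin{enumerate}
\item If $\mu\le n/2$, then $|\kappa_j|^2$ and $\delta_j$ are both of the form
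$$\Big(\frac n\mu\Big)^{c}\,2^j\binom Lj\Big(2+\frac j{\mu^2}\Big)^{O(\mu^2)} .$$
In particular $|\kappa_j|=\Theta(n^{(c+j)/2})$ and $\delta_j=\Theta(n^{c+j})$ for fixed $\mu$ and $j$.
\item For every $\mu$ we have $|\kappa_j|^2=\delta_j\cdot n^{O(n)}$.
\item For square matrices of any corank, and for symmetric matrices of corank $\mu\le n-n^{3/4}$,
$$\frac{\log|\kappa_j|}{\log\delta_j}=\frac12+O\Big(\frac1{\log n}\Big).$$
\end{enumerate}
\end{thmi}

In part (3) the numbers $\delta_j$ range from $n$ to $e^{\Theta(n^2)}$. Square root laws for random polynomial systems go back to Kostlan and to Shub and Smale \cite{ShubSmale}; see \cite{BuLe} for logarithmic ones in enumerative geometry.

\begin{example}[Real critical points of a semidefinite program]
Consider the problem of minimizing $\xi_1$ subject to $A_0+\xi_1A_1+\cdots+\xi_dA_d\succeq0$, with Gaussian symmetric data. Its critical equations have $\delta(d,n,r)$ complex solutions of rank $r$. By Proposition \ref{count} below, $\kappa_{d-c}$ is the average of a signed count of the real ones. So if $r\ge n^{3/4}$ and $d-c\in[0,L]$ is even, the average number of real solutions is at least $\delta(d,n,r)^{1/2-O(1/\log n)}$.
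\end{example}

\begin{example}[The Veronese manifold]
Some restriction on $\mu$ is needed in the symmetric case of (3). Let $r=1$ and let $n$ be odd, so that $L=n-1$. The sum in Theorem \ref{B} for $\kappa_L$ has one term. It equals $\sqrt\pi/\Gamma(n/2)$ times the mean determinant of a Gaussian symmetric matrix of size $n-1$, and this gives $|\kappa_L|=1$. On the other hand $\delta_L=n$. We do not claim that the bound $n-n^{3/4}$ is optimal.
\end{example}

\subsection{Structure of the paper}
Section \ref{sec:tubes} describes the normal bundle of $Z^\mu$ in terms of singular values. Section \ref{sec:IG} interprets $\kappa_j$ and $\delta_j$ by integral geometry and proves Theorem \ref{C}. Theorems \ref{A} and \ref{B} are proved in Section \ref{sec:RMT}, and Theorem \ref{D} in Section \ref{sec:asy}.

\section{Tubes and the normal bundle}\label{sec:tubes}

We treat real ($\beta=1$) and complex ($\beta=2$) matrices together. In the complex case, dimensions are complex dimensions. Write $Z=Z^\mu$ and $D=N-c$. For a function $F(Q,Y)$ on the normal bundle of $Z$ we put
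$$\langle F\rangle=\Big(\frac\beta{2\pi}\Big)^{\beta D/2}\int_Z\EE F(Q,Y)\,e^{-\beta\|Q\|^2/2}\,dQ,$$
where $Y$ is a standard Gaussian normal vector at $Q$, with density proportional to $e^{-\beta\|Y\|^2/2}$. The function $e_j(S_Y)$ is homogeneous of degree $j$ in $Y$ and of degree $-j$ in $Q$. In the real case, integrating out the two radii gives
\begin{equation}\label{kappa}\kappa_j=\langle e_j(S_Y)\rangle .\end{equation}

We may assume $Q=\left(\begin{smallmatrix}\Lambda&0\\0&0\end{smallmatrix}\right)$ with $\Lambda$ diagonal of size $r$. The normal space is the lower right block, and near $Q$ the set $Z$ is the graph $Q_{22}=Q_{21}Q_{11}^{-1}Q_{12}$. Hence $S_Y(v,v)=2\,(Y,v_{21}\Lambda^{-1}v_{12})$. Let $x_1<\cdots<x_r$ and $y_1<\cdots<y_\mu$ be the squares of the nonzero singular values of $Q$ and of $Y$, and let
$$\sR=(y_a/x_b)_{1\le a\le\mu,\ 1\le b\le r}$$
be the list of their ratios. Diagonalizing $Y$, we read off the following well-known description (see for instance \cite{FL}).
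\begin{itemize}
\item For real rectangular matrices the nonzero eigenvalues of $S_Y$ are $\pm\sqrt{y_a/x_b}$.
\item For real symmetric matrices they are $\tau_a/\lambda_b$, where $\lambda_b$ and $\tau_a$ are the nonzero eigenvalues of $Q$ and of $Y$.
\item For complex matrices $S_Y$ is a complex symmetric form. The nonzero eigenvalues of $S_YS_Y^*$ are the entries of $\sR$, taken once in the symmetric case and twice in the square case.
\end{itemize}

Let $\Delta(x)=\prod_{a<b}(x_b-x_a)$. The ordered squared singular values of a standard Gaussian matrix have density $\Psi^{-1}\Delta^\theta\prod w$, where $\Psi$ is the normalizing constant and \cite{Forrester}
$$(\theta,w)=\begin{cases}(1,\ x^{(h-1)/2}e^{-x/2})&\text{for real rectangular matrices,}\\ (1,\ e^{-x})&\text{for complex symmetric matrices,}\\(2,\ e^{-x})&\text{for complex square matrices.}\end{cases}$$
The ordered eigenvalues of a real symmetric one have a density of the same form, with $\theta=1$ and $w=e^{-x^2/2}$.

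\begin{lemma}\label{density}
In the three cases of the table, for $F=F(x,y)\ge0$,
$$\langle F\rangle=\frac1\Psi\int F\;\Delta(y)^\theta\Delta(x)^\theta\prod_b|x_b|^{\theta\mu}\prod_aw(y_a)\prod_bw(x_b)\,dy\,dx,$$
where each of the two groups of variables is ordered. The same holds for real symmetric matrices, with the eigenvalues $\lambda,\tau$ in place of $x,y$.
\end{lemma}

\begin{proof}
By the singular value decomposition, as in the Eckart--Young theorem, $(Q,Y)\mapsto Q+Y$ maps the region $\{\max y<\min x\}$ bijectively onto a set of full measure. Moreover $\|Q+Y\|^2=\|Q\|^2+\|Y\|^2$. The Jacobian of this map is $\det(1-S_Y)$ in the real case and $\det(1-S_YS_Y^*)$ in the complex case. It thus equals $\prod(1-y_a/x_b)^\theta$, or $\prod(1-\tau_a/\lambda_b)$ for real symmetric matrices. Dividing the density $\Psi^{-1}|\Delta(y,x)|^\theta\prod w$ by the Jacobian proves the formula on this region.

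Both sides of the formula are given by product measures in $(x,y)$, and their $y$-factors are proportional. Since they agree on $\{\max y<\e<\min x\}$ for every $\e>0$, they agree everywhere.
\end{proof}

The factor $\prod|x_b|^{\theta\mu}$ clears the denominators of $e_j(S_Y)$, so the integral \eqref{kappa} converges absolutely.

\section{Integral geometry and critical points}\label{sec:IG}

Let $d=c+j$, let the $A_i$ be standard Gaussian, and put $X=\{[\xi]\,|\,A(\xi)\in Z\}$. At a critical point of $\xi_1/\xi_0$ on $X$, the differential of this function has the form $(Y,A(\cdot))$ for a normal vector $Y$ to $Z$. The \emph{sign} of a real critical point is the sign of the determinant of its Hessian.

\begin{prop}\label{count}
In the real case, for even $j$, the expected sum of the signs of the critical points is $\kappa_j$. For symmetric matrices of even corank, the critical points with $\det Y<0$ contribute $\kappa_j^{\mu,-}$. In the complex case $\delta_j=\langle e_j(S_YS_Y^*)\rangle$.
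\end{prop}

\begin{proof}
Write $P^k$ for real or complex projective space. The critical points correspond to the hyperplanes of a pencil that are tangent to $X$. By invariance we may take the pencil to be a uniformly random line in the dual space. The tangent hyperplanes are parametrized by the projectivized normal bundle of $X$, with Jacobian $|\det \mathrm{II}_\eta|^\beta$, where $\mathrm{II}_\eta$ is the second fundamental form of $X$ in the unit normal direction $\eta$. By the integral geometry formula \cite{Howard}, the expected sum of a bounded weight $\sigma$ over the critical points is
$$\frac{|P^{c-1}|}{|P^{d-1}|}\ \EE\int_X\EE_\eta\big[\sigma\,|\det \mathrm{II}_\eta|^\beta\big].$$

We apply the Kac--Rice formula. Let $M$ be the $c\times d$ matrix of $A|_{\xi^\perp}$ followed by the projection to the normal space of $Z$ at $Q=A(\xi)$. Then $\EE\int_X$ becomes $|P^j|$ times the integral over $Q$ against the Gaussian measure on $Z$, and $M$ has the Gaussian law weighted by $\det(MM^*)^{\beta/2}$. The constant $|P^j|$ is fixed by the case of a linear space. The tangent space of $X$ is $\ker M$, and the restriction $\Gamma$ of $A$ to it is an independent standard Gaussian $D\times j$ matrix.

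If $\eta=M^*Y$, then $\mathrm{II}_\eta=\Gamma^TS_Y\Gamma$. The matrix $MM^*$ is a Wishart matrix with $d+1$ degrees of freedom. Hence $Y$ is rotation invariant and $\frac\beta2\|Y\|^{-2}$ is a Gamma variable of shape $\beta(j+2)/2$. By homogeneity, replacing $Y$ with a standard Gaussian vector produces the factor
$$\frac{\Gamma(c/2)}{2^j\,\Gamma(j/2+1)\,\Gamma(d/2)}\quad(\beta=1),\qquad\frac{(c-1)!}{(j+1)!\,(d-1)!}\quad(\beta=2).$$
We have $|\RP^{k-1}|=\pi^{k/2}/\Gamma(k/2)$ and $|\CP^k|=\pi^k/k!$. So the expected sum is
$$\frac1{j!}\big\langle\EE\,\sigma|\det\Gamma^TS_Y\Gamma|\big\rangle\quad(\beta=1),\qquad\frac1{j!\,(j+1)!}\big\langle\EE\,\sigma|\det\Gamma^TS_Y\Gamma|^2\big\rangle\quad(\beta=2).$$

In a basis where $S_Y=\operatorname{diag}(s_i)$, the Cauchy--Binet formula reads
$$\det\Gamma^TS_Y\Gamma=\sum_{|I|=j}(\det\Gamma_I)^2\prod_{i\in I}s_i .$$
In the real case its mean is $j!\,e_j(S_Y)$. In the complex case the summands are orthogonal and $\EE|\det\Gamma_I|^4=j!\,(j+1)!$. The three claims follow by taking $\sigma$ to be the sign, the sign times the indicator of $\{\det Y<0\}$, and $1$.
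\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
We integrate with respect to the Euler characteristic with compact supports. Put $\phi(Q)=\chi(\mathrm{Gr}(\mu,\ker Q^T))$. This equals $\binom\nu\mu_{-1}$ if $Q$ has corank $\nu$, and $\chi(\widetilde X^\mu)=\int_{\RP^d}\phi(A(\xi))\,d\chi$.

For $t\in\RP^1$ let $g(t)$ be the integral of $\phi\circ A$ over the corresponding hyperplane of the pencil with base locus $\RP^{d-2}=\{\xi_0=\xi_1=0\}$. Since $\chi(\RP^1)=0$, Fubini's theorem gives
\begin{equation}\label{pencil}
\int_{\RP^d}\phi\circ A\,d\chi-\int_{\RP^{d-2}}\phi\circ A\,d\chi=\int_{\RP^1}g\,d\chi=\sum_t\Big(g(t)-\frac{g(t^-)+g(t^+)}2\Big).
\end{equation}
Almost surely $A$ is transverse to the stratification by rank, the base locus is transverse to the induced strata, and the pencil is a stratified Morse function away from it. In particular, at a critical point on the stratum of corank $\nu$ the vector $Y$ has full rank. The Schur complement identifies a normal slice at this point with a neighbourhood of zero in the space $V_\nu$ of $\nu\times(\nu+h)$, or symmetric $\nu\times\nu$, matrices. Local Morse data are the product of tangential and normal Morse data \cite{GM}. So the point contributes to $g(t)-g(t^-)$ its sign times
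$$\iota(Y)=\int_{\{R\in V_\nu\,|\,(Y,R)\le0\}}\phi(R)\,d\chi .$$

We compute $\iota(Y)$ by fixing first the subspace $E\in\mathrm{Gr}(\mu,\RR^\nu)$. The matrices $R$ with $E\subset\ker R^T$ form a linear space $U_E$. A closed half-space has $\chi=0$, so $E$ contributes $(-1)^{\dim U_E}$ if $Y\perp U_E$ and zero otherwise. Thus $\iota=1$ when $\nu=\mu$.

Let $\nu>\mu$. In the rectangular case $Y\perp U_E$ is impossible, so $\iota=0$. In the symmetric case it means that $E^\perp$ is isotropic for $Y$. If $Y$ has signature $(p,q)$, its isotropic $s$-planes form a bundle over $\mathrm{Gr}(s,\RR^p)$ whose fibre is the Stiefel manifold of $s$-frames in $\RR^q$. For $s\geq1$ this space has $\chi=0$, unless $s=1$ and $p,q$ are odd, when $\chi=2$. So $\iota=-2$ if $\nu=\mu+1$ is even and $\det Y<0$, and $\iota=0$ otherwise.

In all cases $\iota(-Y)=\iota(Y)$. The contribution of a point to $g(t)-g(t^+)$ is therefore $(-1)^j$ times its contribution to $g(t)-g(t^-)$, where $j$ is the dimension of its stratum. Only strata of even dimension survive in \eqref{pencil}, and Proposition \ref{count} gives their expected contributions. The formulas for $\EE\chi(\widetilde X^\mu)$ follow by induction on $d$.

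Finally, Gauss's inversion formula and the $q$-Pascal rule show that
$$\sum_{\nu\ge\mu}(-1)^{\nu-\mu}q^{\binom{\nu-\mu+1}2}\binom{\nu-1}{\mu-1}_q\binom s\nu_q$$
equals $1$ for $s\ge\mu$ and $0$ otherwise. We set $q=-1$, let $s$ be the corank of $A(\xi)$, and integrate over $\RP^d$.
\end{proof}

\section{Random matrix computations}\label{sec:RMT}

The Laplace expansion of the Vandermonde determinant $\Delta(-ty,x)$ along its first $\mu$ rows gives
\begin{equation}\label{laplace}
\Delta(y)\Delta(x)\prod_{a,b}(x_b+ty_a)=\sum_{I\subset[n],\ |I|=\mu}t^{\|I\|}\det\big(y_a^i\big)_{i\in I}\,\det\big(x_b^i\big)_{i\notin I}.
\end{equation}

\subsection{Rectangular matrices}
Write $\sR\sR$ for the list $\sR$ taken twice. By Section \ref{sec:tubes} and Proposition \ref{count},
\begin{equation}\label{three}
\begin{aligned}
\kappa_{2k}&=(-1)^k\langle e_k(\sR)\rangle,\quad\kappa_{2k+1}=0&&\text{(real rectangular)},\\
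\delta_j&=\langle e_j(\sR)\rangle&&\text{(complex symmetric)},\\
\delta_j&=\langle e_j(\sR\sR)\rangle&&\text{(complex square)}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{A}]
The vanishing and the signs are clear from \eqref{three}. By Lemma \ref{density}, $\sum_kt^k\langle e_k(\sR)\rangle$ is the integral of \eqref{laplace} against $\Psi^{-1}\prod w$, and this is the stated formula. For $h=1$ the weight is $e^{-x/2}$. Rescaling all variables by $2$ leaves $\sR$ unchanged and turns the measure of Lemma \ref{density} into that of complex symmetric matrices. The first two lines of \eqref{three} then give the last claim.
\end{proof}

We note a symmetry for later use. Since $e_k(\sR)\prod x_b^\mu$ is the coefficient of $t^k$ in $\prod(x_b+ty_a)$, exchanging $x$ and $y$ in Lemma \ref{density} shows that, in the three cases of \eqref{three},
\begin{equation}\label{dual}|\kappa^\mu_j|=|\kappa^{r}_{L-j}|,\qquad\delta^\mu_j=\delta^{r}_{L-j}.\end{equation}

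\subsection{Symmetric matrices}
Here the principal curvatures $\tau_a/\lambda_b$ do not come in opposite pairs. We show that after averaging over the signs of the eigenvalues they behave as if they did. Recall that $x$ and $y$ are the increasingly ordered squares of the $\lambda_b$ and of the $\tau_a$. Colour the list $\sR$ like a chessboard and keep the black entries:
$$\sB=(y_a/x_b)_{a\equiv\mu+b\ (\mathrm{mod}\ 2)} .$$
This list has $\lfloor L/2\rfloor$ entries.

\begin{lemma}\label{checker}
For the measure of Lemma \ref{density}, the conditional mean of $\prod_{a,b}(1-t\tau_a/\lambda_b)$ given $x$ and $y$ is $\prod_{\rho\in\sB}(1-t^2\rho)$.
\end{lemma}

\begin{proof}
Number the $\tau_a$ and the $\lambda_b$ by increasing modulus. For $t>0$ let $u=(t\tau,\lambda)\in\RR^n$, and let $\epsilon_i$ be the sign of $u_i$. Within each of the two groups, a difference $u_{i'}-u_i$ with $i<i'$ has sign $\epsilon_{i'}$. Therefore
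$$|\Delta(\tau)\Delta(\lambda)|\prod_b|\lambda_b|^\mu\prod_{a,b}\Big(1-\frac{t\tau_a}{\lambda_b}\Big)=t^{-\binom\mu2}\det\big(\epsilon_i^{\,i-1}u_i^{\,l-1}\big)_{i,l=1}^n .$$
Summing over $\epsilon_i$ doubles the entries of row $i$ with $l\equiv i$ and kills the others. The determinant then splits into two blocks, and the sum over all signs is
$$2^n\,t^{-\binom\mu2}\prod_{i\ \even}|u_i|\prod_{i<i',\ i\equiv i'}(u_{i'}^2-u_i^2).$$
The factors involving only the first $\mu$ variables have total degree $\binom\mu2$ in $t$. The mixed factors are the $x_b-t^2y_a$ with $a\equiv\mu+b$. So the sum is $\prod_{\rho\in\sB}(1-t^2\rho)$ times its limit as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
We have $\sum_j\kappa_jt^j=\langle\prod(1+t\tau_a/\lambda_b)\rangle$. The formula follows from Lemma \ref{density} and \eqref{laplace}, because $|\lambda|^\mu/\lambda^\mu=(\sgn\lambda)^\mu$. Inserting the factor $\frac12(1-\prod\sgn\tau_a)$ gives the formula for $\kappa^{\mu,-}_j$. By Lemma \ref{checker} the odd coefficients vanish and
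\begin{equation}\label{black}\kappa_{2k}=(-1)^k\langle e_k(\sB)\rangle,\end{equation}
which proves the remaining claims.
\end{proof}

For $\mu=0$ the summation above is the one used by Bornemann and La Croix \cite{BL}. It shows that the squared singular values of a Gaussian symmetric matrix have density proportional to
\begin{equation}\label{goe}\Delta(x_\odd)\,\Delta(x_\even)\prod_{b\ \odd}x_b^{-1/2}\;e^{-\sum x_b/2}.\end{equation}
We shall need their description of this law, and we recall its proof. Let $\mathcal L_\theta(m,\alpha)$ be the Laguerre law on $m$ positive points, with density proportional to $\Delta(z)^\theta\prod z_i^\alpha e^{-z_i}$. For size $r$, put $m=\lfloor r/2\rfloor$. Let $z'$ be the one of the two lists $x_\odd,x_\even$ that contains $x_r$, and let $z$ be the other. Define $w_i$ by the partial fraction expansion
\begin{equation}\label{residues}
\frac{\prod(u+z_i')}{\prod(u+z_i)}=\begin{cases}1+\sum_{i=1}^m\dfrac{w_i}{u+z_i}&r\text{ even},\\[2mm] u+w_0+\sum_{i=1}^m\dfrac{u\,w_i}{u+z_i}&r\text{ odd}.\end{cases}
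\end{equation}

\begin{lemma}[\cite{BL}]\label{model}
The list $z$ and the $w_i$ are independent. We have $w_0\sim\chi_1^2$, $w_i\sim\chi_2^2$ for $i\ge1$, and $z\sim\mathcal L_2(m,\alpha_0)$, where $\alpha_0=-\frac12$ for $r$ even and $\alpha_0=\frac12$ for $r$ odd.
\end{lemma}

\begin{proof}
This is the Dixon--Anderson change of variables. Interlacing of $z$ and $z'$ is equivalent to positivity of the $w_i$, and $\sum z_i'=\sum z_i+\sum w_i$. By Cauchy's determinant, $\Delta(z')\,dz'$ equals $\Delta(z)\,dw$ for $r$ even and $\Delta(z)\prod z_i\,dw$ for $r$ odd. In the second case also $\prod z_i'=w_0\prod z_i$. It remains to substitute into \eqref{goe}.
\end{proof}

\section{Asymptotic analysis}\label{sec:asy}

From now on matrices are square or symmetric, and $C$ denotes absolute constants. By \eqref{three} and \eqref{black}, all four quantities to be estimated are integrals of positive functions. For any list $\mathsf A$ of positive numbers the sequence $e_p(\mathsf A)$ is log-concave, by Newton's inequalities. Hence
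\begin{equation}\label{newton}e_k(\mathsf A)^2\le e_{2k}(\mathsf A\mathsf A)\le(2k+1)\,e_k(\mathsf A)^2 .\end{equation}

\subsection{Small corank}
Assume $\mu\le n/2$. Put $\mathcal E=\mu^2\log(2+j/\mu^2)$, and write $a\approx b$ if $|\log(a/b)|\le C\mathcal E$. Let $\e_p$ denote a quantity of the form $(2+p/\mu)^{C\mu}$. It absorbs any fixed power of $2\mu(1+p)$. By concavity of the logarithm, a product of at most $2\mu$ factors $\e_{p_a}$ with $\sum p_a\le j$ is $\approx1$. The number of such tuples $(p_a)$ is also $\approx1$.

For a positive random variable $F$ let $\|F\|_0=\exp\EE\log F$. This functional is multiplicative and superadditive, and $\|F\|_0\le\EE F$. We bound means of products from below with it, and from above with H\"older's inequality.

\begin{lemma}\label{xlemma}
Let $z\sim\mathcal L_\theta(m,\alpha)$ with $\theta\in\{1,2\}$ and $\mu-\frac12\le\alpha\le2\mu$. For $0\le p\le m$ put $f_p=e_p(1/z_1,\ldots,1/z_m)$. Then $\|f_p\|_0$ and $\|f_p\|_{\alpha+3/4}$ are both within a factor $\e_p$ of
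$$\frac{(2/\theta)^p}{p!}\binom mp .$$
\end{lemma}

\begin{proof}
The $z_i$ are the eigenvalues of a real ($\theta=1$) or complex ($\theta=2$) positive definite matrix $W$ with density proportional to $(\det W)^\alpha e^{-\operatorname{tr}W}$. So $f_p$ is the sum of the $\binom mp$ principal $p\times p$ minors of $W^{-1}$. By Bartlett's decomposition, each minor is distributed as $1/(g_0\cdots g_{p-1})$, where the $g_i$ are independent Gamma variables of shapes $s_i=\alpha+1+\theta i/2$.

Since $\|1/g_i\|_0\ge1/s_i$ and $\prod s_i\le(\theta/2)^p\,p!\,\binom{p+4\mu+1}p$, the lower bound follows from superadditivity.

For the upper bound let $q=\alpha+\frac34$ and $t_i=s_i-q=\frac14+\theta i/2$. The function $\log\Gamma$ is convex and its derivative at $t$ is at least $\log t-1/t$. Hence
$$\|1/g_i\|_q=\big(\Gamma(t_i)/\Gamma(t_i+q)\big)^{1/q}\le e^{1/t_i}/t_i .$$
The product of these bounds is at most $(2+p)^C(2/\theta)^p/p!$, and Minkowski's inequality concludes the proof.
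\end{proof}

\begin{lemma}\label{ylemma}
Let $0<y_1<\cdots<y_\mu$ have density proportional to
$$\prod_{a<b}(y_b-y_a)^{\theta_{ab}}\prod_a y_a^{-\eta_a}e^{-y_a},\qquad\theta_{ab}\in\{0,1,2\},\quad\eta_a\in\{0,\tfrac12\}.$$
Let $k_a\ge0$ be integers with sum $k\le j$. Then $\EE\prod y_a^{k_a}\le e^{C\mathcal E}\prod k_a!$. If $|k_a-k/\mu|\le2$ for all $a$, then $\EE\prod y_a^{k_a}\approx\prod k_a!$.
\end{lemma}

\begin{proof}
Let $\Theta=\sum\theta_{ab}\le\mu^2$, and let $J$ be the integral of $\prod y_a^{k_a}$ against the displayed function. By the inequality of arithmetic and geometric means, the product of the differences is at most $C^{\mu^2}(\sum y_a/\mu)^\Theta$. Integrating over the whole orthant gives
$$J\le C^{\mu^2}\mu^{-\Theta}(k+\mu+\Theta)^\Theta\prod k_a!\le e^{C\mathcal E}\mu^\Theta\prod k_a! .$$
In the balanced case, restrict the integral to $y_a\in k/\mu+[2a,2a+1]$. There the product of the differences is at least $\prod(b-a)^{\theta_{ab}}\ge C^{-\mu^2}\mu^\Theta$. By Stirling's formula, $y_a^{k_a-\eta_a}e^{-y_a}\ge k_a!/\e_{k_a}$. So $J\approx\mu^\Theta\prod k_a!$. The case $k=0$ gives the normalizing constant.
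\end{proof}

\begin{proof}[Proof of Theorem \ref{D} (1)]
We start with the total masses. By \eqref{degree}, $\delta_0\approx(n/\mu)^c$. For real square matrices, Lemma \ref{density} and Selberg's integral give
$$\kappa_0=\prod_{l=1}^\mu\frac{\Gamma(\frac l2)\,\Gamma(\frac{n+l}2)}{\Gamma(\frac{\mu+l}2)\,\Gamma(\frac{r+l}2)}\approx\Big(\frac n\mu\Big)^{c/2}.$$

\emph{Real square and complex symmetric matrices.} Normalize the measure of Lemma \ref{density}, and in the real case divide all variables by $2$. Then $x\sim\mathcal L_1(r,\alpha)$ with $\alpha=\mu-\frac12$ or $\alpha=\mu$, while $y$ is independent of $x$ and is as in Lemma \ref{ylemma}. We have
$$e_k(\sR)=\sum_{p_1+\cdots+p_\mu=k}\ \prod_ay_a^{p_a}f_{p_a},\qquad f_p=e_p(1/x).$$
By the two lemmas, the mean of each term is at most $e^{C\mathcal E}2^k\prod\binom r{p_a}$. This bound is attained, up to $\approx$, at a tuple maximizing $\prod\binom r{p_a}$, because such a tuple is balanced. Hence $\EE e_k(\sR)\approx2^k\binom{r\mu}k$ for $k\le j$. This is the claim for $\delta_j$. The claim for $|\kappa_j|^2$ follows with $k=j/2$ from \eqref{newton} applied to a list of ones.

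\emph{Complex square matrices.} Now $x\sim\mathcal L_2(r,2\mu)$, and $e_j(\sR\sR)$ is the sum of the products $\prod_ay_a^{p_a+p_a'}f_{p_a}f_{p_a'}$ over $\sum(p_a+p'_a)=j$. The mean of such a product is at most
$$e^{C\mathcal E}\prod_a\binom r{p_a}\binom r{p_a'}\binom{p_a+p_a'}{p_a}\le e^{C\mathcal E}\,2^j\prod_a\binom r{p_a}\binom r{p_a'} .$$
Both inequalities are sharp up to $\approx$ for a balanced tuple. So $\delta_j\approx\delta_0\,2^j\binom Lj$.

\emph{Real symmetric matrices.} Put $G(p)=\prod_{i\le p}\Gamma(i/2)$. By Mehta's integral, $\Psi=2^{n/2}G(n)$. So \eqref{black} and Lemma \ref{density} give, for $j=2k$,
$$|\kappa_{2k}|=\frac{G(\mu)G(r)}{G(n)}\ \EE\Big[\prod_bx_b^{\mu/2}\;e_k(\sB)\Big],$$
where $x$ and $y$ are independent with laws \eqref{goe} of sizes $r$ and $\mu$. Lemma \ref{ylemma} applies to $y/2$.

In $\sB$, each $y_a$ is divided either by all entries of $z$ or by all entries of $z'$. The number $\mu'$ of indices $a$ of the second kind is $\lceil\mu/2\rceil$ for $r$ even and $\lfloor\mu/2\rfloor$ for $r$ odd. Put
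$$T=\prod z_i'\Big/\prod z_i,\qquad f_p=e_p(1/z),\qquad f_p'=T\,e_p(1/z').$$
Then
\begin{equation}\label{expand}
\prod_bx_b^{\mu/2}\;e_k(\sB)=\prod_iz_i^\mu\cdot T^{\mu/2-\mu'}\sum_{p_1+\cdots+p_\mu=k}\ \prod_ay_a^{p_a}\prod_{\text{first kind}}f_{p_a}\prod_{\text{second kind}}f'_{p_a}.
\end{equation}
We absorb $\prod z_i^\mu$ into the law of $z$. By Lemma \ref{model} this law becomes $\mathcal L_2(m,\mu+\alpha_0)$, and the $w_i$ are not affected. Put $\omega=n$ for $r$ even and $\omega=1$ for $r$ odd.

The variable $f_p'$ is the coefficient of $u^p$ in $\prod(u+z_i')/\prod z_i$. By \eqref{residues}, given $z$ it is a linear combination of $1$ and the $w_i$ with nonnegative coefficients, and its conditional mean is
$$\bar f_p=f_p+2(p+1)f_{p+1}\quad(r\text{ even}),\qquad \bar f_p=(1+2p)f_p+f_{p-1}\quad(r\text{ odd}).$$
Therefore $\|f_p'\|_0\ge\|\bar f_p\|_0/C$, and $\|f_p'\|_q\le Cq\|\bar f_p\|_q$ for $q\ge1$. By Lemma \ref{xlemma} and Pascal's rule, $\|f_p'\|_0$ and $\|f_p'\|_{\mu+1/4}$ are within a factor $\e_p$ of $\omega\binom{r-m}p/p!$.

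The factor $T^{\mu/2-\mu'}$ equals $1$ if $\mu$ is even, and $w_0^{1/2}$ if $\mu$ and $r$ are odd. In the remaining case it is $T^{-1/2}$, with $T=1+\sum w_i/z_i$. By unitary invariance of the matrix $W$ of Lemma \ref{xlemma}, this $T$ is distributed as $1+2g/g'$, with independent Gamma variables $g,g'$ of shapes $m$ and $\mu+\frac12$. Thus $\EE T\le Cn$ and $\|T^{-1/2}\|_{4\mu+1}\le C(\mu/n)^{1/2}$; when $m<8\mu$ the second bound follows from $T\ge1$. So in all cases $\|T^{\mu/2-\mu'}\|_0$ and $\|T^{\mu/2-\mu'}\|_{4\mu+1}$ are $\approx\omega^{\mu/2-\mu'}$.

We apply H\"older's inequality to \eqref{expand}, with exponent $\mu+\frac14$ for each of the $\mu$ factors $f,f'$ and exponent $4\mu+1$ for the power of $T$. For the lower bound we use $\|\cdot\|_0$. Let $m_a=m$ for indices of the first kind and $m_a=r-m$ for the others. A tuple maximizing $\prod\binom{m_a}{p_a}$ has entries differing by at most $2$, so Lemma \ref{ylemma} is sharp for it. As $\sum m_a=\lfloor L/2\rfloor$, we obtain
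$$|\kappa_{2k}|\approx H\,2^k\binom{\lfloor L/2\rfloor}k,\qquad H=\frac{G(\mu)G(r)}{G(n)}\,\omega^{\mu/2}\prod_{l=1}^\mu\frac{\Gamma(m+\alpha_0+l)}{\Gamma(\alpha_0+l)} .$$
The last product is the mean of $\prod z_i^\mu$ under $\mathcal L_2(m,\alpha_0)$. For both parities of $r$, Stirling's formula gives
$$H\approx\prod_{l=1}^\mu\frac{\Gamma(\frac l2)\,\Gamma(\frac r2+l)}{\Gamma(l)\,\Gamma(\frac{r+l}2)}\approx\prod_{l=1}^\mu\Big(\frac nl\Big)^{l/2}\approx\Big(\frac n\mu\Big)^{c/2}.$$
Finally $\binom{\lfloor L/2\rfloor}k^2$ is within a factor $(2k+1)^2$ of $\binom L{2k}$.
\end{proof}

\subsection{Large corank}
We now write $a\asymp b$ if $a/b=n^{O(n)}$, and we may assume $n\ge5$. Let $\mathcal C\subset\RR^n$ be the cone of the points $u=(y,x)$ with $0\le y_1\le\cdots\le y_\mu$ and $0\le x_1\le\cdots\le x_r$. Here $\mu=0$ is allowed. Put $|u|=\sum u_i$. Let $\mathcal C_0$ be the subset where $|u|\le2n^2$ and each of the $n$ defining inequalities holds with a gap of at least $n^{-8}$.

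\begin{lemma}\label{sup}
Let $P\not\equiv0$ be a homogeneous polynomial of degree between $1$ and $n^2$, nonnegative on $\mathcal C$. Let $\rho\in\{\frac12,1\}$ and $\eta_i\in\{0,\frac12\}$. Then
$$\int_{\mathcal C}P(u)\prod_iu_i^{-\eta_i}\,e^{-\rho|u|}\,du\ \asymp\ \max_{\mathcal C_0}\ P(u)\,e^{-\rho|u|}.$$
\end{lemma}

\begin{proof}
Let $F=Pe^{-\rho|u|}$, and let $u^*$ maximize $F$ on $\mathcal C$. By homogeneity, $|u^*|=\deg P/\rho$, and
$$P(u)\,e^{-(1-n^{-2})\rho|u|}\le(1-n^{-2})^{-\deg P}F(u^*)\le CF(u^*).$$
So the integral is at most $n^{O(n)}F(u^*)$.

On the simplex $\{u\in\mathcal C\,|\,|u|\le|u^*|\}$ the polynomial $P$ is largest at $u^*$. Shrink this simplex towards $u^*$ by the factor $1/(4n^4)$. By Markov's inequality for the derivative of a polynomial, applied on the segments through $u^*$, we have $F\ge F(u^*)/2$ on the small simplex. Its volume is $n^{-O(n)}$ and its barycentre lies in $\mathcal C_0$. Hence both sides are $\asymp F(u^*)$.
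\end{proof}

\begin{proof}[Proof of Theorem \ref{D} (2)]
Let $j=2k$. By Lemma \ref{density} and \eqref{three}, \eqref{black}, \eqref{goe}, both $|\kappa_j|$ and $\delta_j$ are quotients of two integrals as in Lemma \ref{sup}, with $\rho=\frac12$ and $\rho=1$ respectively. The denominators are the case $\mu=k=0$ of the numerators. It therefore suffices to show that the polynomials $P_\RR$ and $P_\CC$ in the two numerators satisfy $P_\CC\asymp P_\RR^2$ on $\mathcal C_0$.

For square matrices
$$P_\RR=\Delta(y)\Delta(x)\,e_k(\sR)\prod x_b^\mu,\qquad P_\CC=\Delta(y)^2\Delta(x)^2\,e_{2k}(\sR\sR)\prod x_b^{2\mu},$$
and the claim is \eqref{newton}. For symmetric matrices
\begin{align*}
P_\RR&=\Delta(y_\odd)\Delta(y_\even)\Delta(x_\odd)\Delta(x_\even)\,e_k(\sB)\prod x_b^{\mu_b},\\
P_\CC&=\Delta(y)\Delta(x)\,e_{2k}(\sR)\prod x_b^\mu,
\end{align*}
where $\mu_b=\lfloor\mu/2\rfloor$ for odd $b$ and $\mu_b=\lceil\mu/2\rceil$ for even $b$. On $\mathcal C_0$ we have $\prod x_b^\mu\asymp\prod x_b^{2\mu_b}$. For fixed $b$ the differences $x_{b+s}-x_b$ increase with $s$. So their products over odd $s$ and over even $s$ have a ratio $n^{O(1)}$, by telescoping. Thus $\Delta(x)\asymp\Delta(x_\odd)^2\Delta(x_\even)^2$, and likewise for $y$.

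In view of \eqref{newton}, it remains to prove that $e_{2k}(\sR)\asymp e_{2k}(\sB\sB)$. For fixed $a$ the ratios $y_a/x_b$ decrease with $b$ and alternate in colour. Hence, above any threshold, the numbers of entries of $\sR$ and of $\sB\sB$ differ by at most $\mu$. Call these lists $\mathsf A$ and $\mathsf A'$, in either order. After its $\mu$ largest entries are deleted, $\mathsf A$ is dominated term by term by a sublist of $\mathsf A'$. All entries lie between $n^{-C}$ and $n^C$, and both lists have between $2k$ and $n^2$ entries. Therefore
$$e_{2k}(\mathsf A)\le n^{C\mu}\max_{2k-\mu\le p\le2k}e_p(\mathsf A')\le n^{C\mu}\,e_{2k}(\mathsf A').\qedhere$$
\end{proof}

\subsection{The uniform law}

\begin{proof}[Proof of Theorem \ref{D} (3)]
The $\delta_j$ are the multidegrees of the conormal variety, which is irreducible. By the Khovanskii--Teissier inequalities they form a log-concave sequence \cite{Huh}, so $\delta_j\ge\min(\delta_0,\delta_L)$. With \eqref{degree} and \eqref{dual} this gives
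\begin{equation}\label{lower}\log\delta_j\ge\min(\mu,r)^2/C.\end{equation}
In particular $\log\delta_j>0$, and we may assume that $n$ is large.

Suppose first that $\mu\le n^{3/4}$, and put $s=j/\mu^2$. The logarithm of $(n/\mu)^c\,2^j\binom Lj$ is at least
$$\tfrac18\mu^2\log n+j\log(2L/j).$$
If $s\le n^{1/8}$, then $2L/j\ge n^{1/8}$, and this is at least $\frac18\mu^2(1+s)\log n$. If $s>n^{1/8}$, it is at least $\mu^2s\log2$. In both cases it is at least $\mathcal E\log n/C$, and the claim follows from part (1).

If $n^{3/4}\le\mu\le n-n^{3/4}$, then $\log\delta_j\ge n^{3/2}/C$ by \eqref{lower}, and the claim follows from part (2). For square matrices, the range $\mu\ge n-n^{3/4}$ reduces to the first one by \eqref{dual}.
\end{proof}

\end{document}
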